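# A Short Pathwise Proof of the Rodkina–Lynch Exponential Stability Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the scalar stochastic approximation procedure

$$x_{i+1}=x_i+\alpha_i g(x_i+\xi_{i+1}),\qquad x_0=\zeta. \tag{1}$$

Suppose that $ug(u)\le 0$ and $H|u|\le |g(u)|\le L|u|$ with $H>0$, that the positive steps $\alpha_i$ tend to zero and have infinite sum, and that the conditional second moments of the adapted noise satisfy the weighted summability condition of Rodkina and Lynch. We prove that $x_n^2=O(t_ne^{-2Ht_n})$ almost surely, where $t_n=\alpha_0+\dots+\alpha_{n-1}$. This contains their exponential stability theorem. The proof consists of one truncated expectation, a telescoping sum and the Cauchy–Schwarz inequality. It needs no martingale convergence theorem, no smoothness of $g$ and no centering of the noise.

## 1 Introduction

The method of Robbins and Monro [6] locates a zero of a function from measurements of its values that contain additive errors. Its classical theory is presented in the book of Nevelson and Khasminskii [5]. In procedure (1) the error enters the argument of the function instead. Rodkina and Lynch [8] were led to this variant by the sequential estimation of insurance premiums; for the link between credibility theory and stochastic approximation, see Landsman and Makov [4].

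The main result of [8], Theorem 2 there, is the following; we write $H$ and $L$ for their $H_1$ and $\sqrt{K_1}$. Let $g$ have a bounded second derivative, with $ug(u)\le0$ and $H|u|\le|g(u)|\le L|u|$ for some $H>0$. Let $\sum\alpha_i=\infty$ and $\sum\alpha_i^2<\infty$. Let the $\xi_i$ be martingale differences whose conditional variances $\eta_i$ almost surely (a.s.) satisfy $\eta_i\to0$ and $\sum\alpha_i\eta_{i+1}<\infty$, and suppose that

$$\sum_{i=0}^{\infty}\alpha_i\eta_{i+1}\prod_{j=1}^{i}(1-2H\alpha_j)^{-1}\quad\text{converges a.s.} \tag{2}$$

(This condition presupposes that $2H\alpha_j\neq1$ for $j\ge1$.) Then, for every $\kappa>0$,

$$\exp\Big[2H(1-\kappa)\sum_{i=0}^{n}\alpha_i\Big]\,x_n^2\to0\quad\text{a.s.} \tag{3}$$

The proof in [8], the only earlier one known to us, squares (1), expands $g$ by Taylor's formula and separates the martingale terms. It then rescales by a random product and applies a convergence theorem for nonnegative semimartingales. The bookkeeping can be shortened by quoting the Robbins–Siegmund theorem [7], which is the usual route to almost sure rates (see, e.g., [9, Section 4.4]). That version still needs both a conditional drift estimate and supermartingale convergence.

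We show that neither is necessary. Because the noise is inside $g$, the point $x_{i+1}$ is, for large $i$, a convex combination of $x_i$ and $-\xi_{i+1}$. We can therefore estimate $|x_n|$ along each path by the triangle inequality. Ignoring all cancellation in the noise costs only a factor $\sum_{i<n}\alpha_i$ in the bound for $x_n^2$, and any $\kappa>0$ absorbs this factor.

The tools themselves are standard. Writing a nonlinearity as a variable slope times its argument is a familiar device, and Lemma 1 below is a known form of Lévy's conditional Borel–Cantelli lemma (cf. Chen [2]), which we prove in full. Path-by-path arguments were used for stochastic approximation by Kulkarni and Horn [3], and for difference equations with fading additive noise by Baccas, Kelly and Rodkina [1]. Our contribution is to show that such elementary means give the whole theorem of [8].

The proof of that theorem is contained in Sections 2 and 4. Section 3, which is not needed for it, treats the boundedness result of [8] by the same method.

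## 2 Definitions and an Auxiliary Lemma

We work on a probability space with a filtration $\{\mathcal F_n\}_{n\ge0}$. The initial value $\zeta$ is arbitrary, and each $\xi_n$, $n\ge 1$, is a real $\mathcal F_n$-measurable random variable. Put

$$\eta_n=E[\xi_n^2\mid\mathcal F_{n-1}],\qquad t_n=\sum_{i=0}^{n-1}\alpha_i .$$

In [8], $\eta_n$ is introduced as the $\mathcal F_{n-1}$-measurable term in a decomposition $\xi_n^2=\mu_n+\eta_n$, where $\mu_n$ is a martingale difference. Taking conditional expectations shows that the two definitions agree.

Throughout, $g$ is a Borel function, the $\alpha_i$ are positive numbers, $L>0$ is a constant, and

$$ug(u)\le0,\qquad |g(u)|\le L|u|\qquad\text{for all }u\in\mathbb R, \tag{4}$$

$$\alpha_n\to0,\qquad t_n\to\infty. \tag{5}$$

Fix $N\ge1$ such that $2L\alpha_i<1$ for all $i\ge N$. By (4) we can write

$$g(x_i+\xi_{i+1})=-h_i\cdot(x_i+\xi_{i+1}),\qquad 0\le h_i\le L,$$

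where we take $h_i=L$ if $x_i+\xi_{i+1}=0$. Then (1) becomes

$$x_{i+1}=(1-\alpha_ih_i)\,x_i-\alpha_ih_i\,\xi_{i+1},\qquad\text{with } 0\le\alpha_ih_i<1\text{ for }i\ge N. \tag{6}$$

We use (6) only path by path, so it does not matter that $h_i$ depends on $\xi_{i+1}$. Probability enters only through the next lemma.

**LEMMA 1.** Let $w_i$ be positive numbers. If $\sum_{i\ge0} w_i\eta_{i+1}<\infty$ a.s., then $\sum_{i\ge0} w_i\xi_{i+1}^2<\infty$ a.s.

**PROOF.** The sums $S_i=\sum_{j=0}^{i}w_j\eta_{j+1}$ are nondecreasing, and $S_i$ is $\mathcal F_i$-measurable. For each integer $m\ge1$, conditioning term by term gives

$$E\sum_{i=0}^\infty w_i\xi_{i+1}^2\mathbf 1_{\{S_i\le m\}}=E\sum_{i=0}^\infty w_i\eta_{i+1}\mathbf 1_{\{S_i\le m\}}\le m .$$

Hence $\sum w_i\xi_{i+1}^2<\infty$ a.s. on the event $\{\sup_iS_i\le m\}$. The union of these events has probability one. ∎

## 3 Boundedness of the Iterates

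**THEOREM 1.** Assume (4), (5) and $\sum\alpha_i\eta_{i+1}<\infty$ a.s. Then a.s. $x_n^2$ has a finite limit, and so is bounded. If, moreover, $g$ is continuous and $g(u)\ne0$ for $u\neq0$, then $x_n\to0$ a.s.

**PROOF.** By Lemma 1, $\sum\alpha_i\xi_{i+1}^2<\infty$ on almost every path. Fix such a path. From (6) and the convexity of the square,

$$x_{i+1}^2\le(1-\alpha_ih_i)x_i^2+L\alpha_i\xi_{i+1}^2,\qquad i\ge N.$$

Thus $V_i=x_i^2+L\sum_{j\ge i}\alpha_j\xi_{j+1}^2$ satisfies $0\le V_{i+1}\le V_i-\alpha_ih_ix_i^2$ for $i\ge N$. It follows that $V_i$ converges, hence so does $x_i^2$, and that $\sum\alpha_ih_ix_i^2<\infty$.

For the second assertion, note that $\sum\alpha_i(h_ix_i^2+\xi_{i+1}^2)<\infty$ while $\sum\alpha_i=\infty$. So there is a subsequence along which $h_ix_i^2+\xi_{i+1}^2\to0$ and $x_i$ tends to some finite $a$. If $a\ne0$, then $h_ix_i^2\to-ag(a)>0$ along this subsequence, a contradiction. Therefore $\lim x_n^2=a^2=0$. ∎

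**REMARK 1.** Theorem 1 of [8] asserts boundedness and $\liminf x_n=0$. The condition $g(u)\ne0$ for $u\ne0$ is used in its proof, though it is absent from its statement. It cannot simply be dropped, as $g\equiv0$, $\zeta=1$ shows.

## 4 Exponential Stability

Now suppose that, for some constant $H>0$,

$$|g(u)|\ge H|u|\qquad\text{for all }u\in\mathbb R. \tag{7}$$

Then $H\le h_i\le L$ in (6).

**THEOREM 2.** Assume (2), (4), (5) and (7). Then the solution of (1) satisfies

$$x_n^2=O\big(t_ne^{-2Ht_n}\big)\quad\text{a.s.}, \tag{8}$$

with a random implied constant. In particular, (3) holds for every $\kappa>0$.

**PROOF.** Since $e^s\le(1-s)^{-1}$ for $0\le s<1$, we have

$$e^{2Ht_{i+1}}\le e^{2Ht_N}\prod_{j=N}^{i}(1-2H\alpha_j)^{-1},\qquad i\ge N.$$

The right side is a fixed multiple of the product in (2). So Lemma 1 applies with $w_i=\alpha_ie^{2Ht_{i+1}}$ and gives

$$Q:=\sum_{i=0}^{\infty}\alpha_ie^{2Ht_{i+1}}\xi_{i+1}^2<\infty\quad\text{a.s.}$$

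For $i\ge N$ we have $0\le1-\alpha_ih_i\le e^{-H\alpha_i}$, so (6) yields

$$|x_{i+1}|\le e^{-H\alpha_i}|x_i|+L\alpha_i|\xi_{i+1}|.$$

Multiply by $e^{Ht_{i+1}}$ and sum over $N\le i<n$. Telescoping and the Cauchy–Schwarz inequality give

$$e^{Ht_n}|x_n|-e^{Ht_N}|x_N|\le L\sum_{i=N}^{n-1}\alpha_ie^{Ht_{i+1}}|\xi_{i+1}|\le L\sqrt{t_nQ}.$$

Since $t_n\to\infty$, this proves (8). Finally, $\sum_{i=0}^n\alpha_i=t_n+o(1)$, so the expression in (3) is $O(t_ne^{-2\kappa Ht_n})$ and tends to zero. ∎

**REMARK 2.** The hypotheses of [8] recalled in the Introduction imply (2), (4), (5) and (7), because $\sum\alpha_i^2<\infty$ forces $\alpha_i\to0$. Thus Theorem 2 contains [8, Theorem 2] in full. We did not use the differentiability of $g$, the bound on $g''$, the martingale-difference property or the condition $\eta_i\to0$. Square summability of the steps has been weakened to $\alpha_i\to0$.

Under all the hypotheses of [8], an intermediate estimate in the proof given there implies (8) without the factor $t_n$, although the theorem there does not state this. Part b) of the following example shows that under our weaker hypotheses the factor cannot be replaced by any smaller power of $t_n$.

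**EXAMPLE.** Take $g(u)=-Hu$ and steps with $2H\alpha_i<1$, $\sum\alpha_i=\infty$ and $\sum\alpha_i^2<\infty$. The numbers $r_i=(1-H\alpha_i)e^{H\alpha_i}$ lie in $(0,1]$ and satisfy $\ln r_i=O(\alpha_i^2)$, so $c=\prod_{i\ge0} r_i>0$. In the same way, the product in (2) is $O(e^{2Ht_{i+1}})$. For $y_n=e^{Ht_n}x_n$, procedure (1) reads

$$y_{i+1}=r_iy_i-H\alpha_ie^{Ht_{i+1}}\xi_{i+1}.$$

a) If $\zeta=1$ and all $\xi_i=0$, then $y_n\to c>0$. So (3) can fail for $\kappa=0$, even without noise.

b) Let $\zeta=0$, $0<\delta<1$ and $\xi_i=-e^{-Ht_i}t_i^{-(1+\delta)/2}$ for $i\ge1$. Here $\eta_i=\xi_i^2$, and (2) holds because

$$\sum_{i\ge1}\alpha_it_{i+1}^{-1-\delta}\le\int_{t_1}^\infty s^{-1-\delta}\,ds<\infty .$$

On the other hand,

$$y_n\ge cH\sum_{i=0}^{n-1}\alpha_it_{i+1}^{-(1+\delta)/2}\ge cH\,t_n^{(1-\delta)/2},$$

so that $x_n^2\ge c^2H^2\,t_n^{1-\delta}e^{-2Ht_n}$ for all $n\ge1$.
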